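\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\title{On the throughput optimality of partially homogeneous scheduling policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ parallel queues in slotted time, each losing at most one packet per slot, under a memoryless, possibly randomized scheduler that sees the queue lengths only up to a finite threshold. The queue lengths then form a partially homogeneous random walk in the orthant. We determine the systems in which one such scheduler can be stable for every bounded i.i.d.\ arrival process of load less than one, with batches and dependence between queues allowed. They are exactly the systems whose capacity region is a combinatorial cube, possibly degenerate. In these systems an explicit deterministic rule that only knows which queues are empty is enough. For schedulers that see only this one bit per queue, the condition remains necessary when the arrivals are restricted to independent Bernoulli streams, some of which may have rate zero. We work out the condition for conflict graphs, input-queued switches and symmetric multi-packet reception channels.\vspace{2mm}\\
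\textbf{Keywords:} Partial homogeneity, Throughput optimality, Queue-aware multiple access, Capacity region, Perfect graph.
\end{abstract}

\section{Introduction}
The subject of this work is a class of controlled Markov chains on $\mathbb{Z}_+^d$. Such a chain is \emph{partially homogeneous} with threshold $N$ if the law of its jump from a state $q$ depends only on
\[
q\wedge N=(\min(q_1,N),\ldots,\min(q_d,N)).
\]
These chains describe interacting queues whose scheduler receives a bounded amount of information from each buffer. When $N=1$, the information is a single bit, which says whether the buffer is empty.

Dimitriou \cite{dim} reduced the stationary analysis of the two-dimensional nearest-neighbour case to a boundary value problem and a finite linear system. His motivation was a multiple access network in which users exchange very little information about their queues and adapt their transmissions to it. That analysis evaluates a given protocol. The designer faces an earlier question: \emph{is there a protocol of this kind that supports the whole capacity region, without being told the arrival rates?}

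Our aim is to answer this question for any number of queues and any finite set of service actions. The answer depends only on the shape of the capacity region. When batch arrivals are allowed, it does not depend on $N$.

\subsection{Related work}
The analytic study of partially homogeneous walks goes back to \cite{fkm}. Ergodicity criteria in low dimension are given in \cite{fmm,za}, and the zero-drift case in the quarter plane is treated in \cite{cmw}. In arbitrary dimension, the stability of a given walk is undecidable \cite{gam}.

With full knowledge of the queue lengths, the MaxWeight policy of \cite{te92} is throughput optimal. Policies that use only emptiness were studied for a line of interfering queues in \cite{te94}. In input-queued switches, maximum size matching can be unstable \cite{mck}, already for two inputs and two outputs \cite{kzm}. Every maximal matching is stable at speedup two \cite{dp}, and lower bounds on the speedup of certain priority algorithms are given in \cite{ms}. These negative results concern particular algorithms or families of algorithms.

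The closest works are those of Mohan, Gopalan and Kumar \cite{mgk}, and of Li and Negi \cite{ln}. In \cite{mgk}, throughput optimal one-bit policies are constructed for conflict graphs that are paths, linear arrays of cliques or stars of cliques. The authors point out that it is unclear whether such policies extend to general networks. The bound for static priorities in \cite[Theorem 4]{ln} gives full throughput, in the sense of rate stability, on every chordal graph. To our knowledge no necessary and sufficient condition was known, even for conflict graphs and $N=1$.

Several of our tools are borrowed. Sufficiency is proved by the fluid limit method \cite{rs,dai}. Our use of the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma is in the spirit of the existence proofs for kernels in oriented perfect graphs \cite{bg,ah}. Lifting a facet one coordinate at a time is due to Padberg \cite{pad}. Combinatorial cubes of a related form occur in linear complementarity \cite{ml}.

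\subsection{Our contribution}
\paragraph{Fundamental contribution.}
We study memoryless policies for parallel queues that lose at most one packet each per slot. Theorem \ref{main} gives the following.
\begin{itemize}
\item Some threshold policy is stable for all bounded i.i.d.\ arrivals of load less than one if and only if the capacity region is a \emph{generalized cube} (Definition \ref{cube}).
\item In that case an explicit deterministic one-bit policy is strongly stable for all these arrivals. Thus neither randomization nor a larger threshold enlarges the class of systems.
\item For $N=1$ the condition is already necessary under independent Bernoulli arrivals, zero rates included. The walk is then a nearest-neighbour one.
\end{itemize}
The main work lies in necessity, since no ergodicity criterion is available and nothing is assumed about the policy. We construct arrival laws under which flow balance alone forces prescribed states to keep positive stationary mass as the load tends to one. This places certain service vectors on common facets. A combinatorial argument then assembles those facets into a cube.

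\paragraph{Applications.}
A conflict graph satisfies the condition if and only if it is perfect and each vertex $v$ can be given a clique $K_v\ni v$ so that every clique lies in $K_v$ for one of its own vertices $v$. A connected triangle-free graph qualifies exactly when it is bipartite and has at most one cycle. The only switches that qualify are those with one input or one output, and the $2\times2$ switch. We also find the symmetric multi-packet reception channels that qualify.

\medskip
Section \ref{mod} describes the model. Section \ref{ana} states the main theorem and proves necessity for arbitrary thresholds, and Section \ref{bit} treats one-bit policies under Bernoulli arrivals. Applications and examples follow in Sections \ref{app} and \ref{num}. Sufficiency is proved in the Appendix.

\section{Model description}\label{mod}
Let $[d]=\{1,\ldots,d\}$. We write $e_v$ for the unit vectors, $\one_U$ for the indicator of $U\subseteq[d]$, and $\one=\one_{[d]}$. The vector $x_U$ agrees with $x$ on $U$ and vanishes elsewhere.

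In each slot the scheduler picks an action $a$ from a finite set. The action produces a random service vector $S\in\{0,1\}^d$, whose law depends only on $a$ and has mean $s(a)$. Every queue $j$ has $s_j(a)>0$ for some $a$. The queue lengths evolve by
\[
Q(t+1)=Q(t)-D(t)+A(t),\qquad D_j(t)=S_j(t)\one_{\{Q_j(t)>0\}}.
\]
The arrival vectors $A(t)\in\mathbb{Z}_+^d$ are bounded and i.i.d.\ with mean $\lambda$. They are independent of the initial state and of the randomness used for actions and services. The components of $A(t)$ may be dependent, and some rates may be zero.

The \emph{capacity region} is the polytope
\[
P=\{x\ge0:\ x\le y\text{ for some convex combination }y\text{ of the }s(a)\}\subseteq[0,1]^d.
\]
The \emph{load} of $x\ge0$ is $\|x\|=\min\{r\ge0:x\in rP\}$. This function is monotone and subadditive. An arrival law is \emph{admissible} if $\|\lambda\|<1$. A vector $w\ge0$ is \emph{valid} if $w\cdot x\le1$ on $P$.

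For nonempty $C\subseteq[d]$, let $P_C\subseteq\mathbb{R}^C$ consist of the points of $P$ supported in $C$. Apart from those in coordinate hyperplanes, the facets of $P_C$ have equations $f\cdot x=1$ with $f\in\mathbb{R}_+^C$. We call them \emph{outer facets}, and call the vectors $f$ \emph{outer normals}. If $C\subseteq C'$, the restrictions of the inequalities of $P_{C'}$ describe $P_C$. Hence every outer normal of $P_C$ is the restriction of an outer normal of $P_{C'}$.

A \emph{threshold policy} with threshold $N\ge1$ draws the action from a distribution that depends only on the \emph{truncated state} $X(t)=Q(t)\wedge N$. Unequal thresholds are covered by taking the largest. A \emph{one-bit policy} has $N=1$. Given all the arrivals and the past, the law of $D(t)$ depends only on $X(t)$. We put
\[
\mu(x)=\E(D(t)\mid X(t)=x)\in P,\qquad x\in\{0,\ldots,N\}^d,
\]
and let $p$ be the smallest positive probability of a departure vector in a truncated state. In particular, $\mu_j(x)>0$ implies $\mu_j(x)\ge p$.

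A policy is \emph{stable} for an arrival law if $Q$ has a stationary distribution carried by the states accessible from $0$. It is \emph{strongly stable} if
\[
\limsup_{k\to\infty}\frac1k\sum_{t<k}\E\|Q(t)\|<\infty
\]
for every initial state. Strong stability makes the time-averaged laws tight, so it implies stability. We prove necessity under the weaker notion and sufficiency under the stronger one.

For a stationary distribution $\pi$, write $\pi(x)$ for the probability that $X=x$.

\begin{lemma}\label{bal}
Fix a threshold policy.
\begin{enumerate}
\item Every stationary distribution satisfies $\sum_x\pi(x)\mu(x)=\lambda$.
\item Consider arrival laws with means $\lambda^\beta$ and stationary distributions $\pi^\beta$. Suppose that $\lambda^\beta\to\lambda^*$ as $\beta\uparrow\beta^*$, where $\|\lambda^*\|=1$. Then there is a valid $w$ such that $w\cdot\mu(x)=1$ for every $x$ with $\inf_\beta\pi^\beta(x)>0$.
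\end{enumerate}
\end{lemma}
\begin{proof}
In stationarity, $(Q(t)-Q(0))/t$ is bounded and tends to zero in probability. Its mean is $\lambda-\sum_x\pi(x)\mu(x)$, which gives the first part. For the second, take an outer normal $w$ of $P$ with $w\cdot\lambda^*=1$. Then
\[
\sum_x\pi^\beta(x)\,(1-w\cdot\mu(x))=1-w\cdot\lambda^\beta\longrightarrow0,
\]
and all terms of the sum are nonnegative.
\end{proof}

\section{Analysis}\label{ana}
\subsection{Generalized cubes and the main theorem}
\begin{definition}\label{cube}
The polytope $P$ is a \emph{generalized cube} if there are valid vectors $w^1,\ldots,w^d$ such that, for every nonempty $U\subseteq[d]$, some $z^U\in P_U$ satisfies
\begin{equation}\label{vertex}
w^v\cdot z^U=1\quad\text{for all }v\in U.
\end{equation}
\end{definition}
Thus each queue $v$ has two opposite hyperplanes, $x_v=0$ and $w^v\cdot x=1$, and any choice of one hyperplane from each pair has a common point in $P$. This holds when $P$ is combinatorially equivalent to $[0,1]^d$. The definition also lets vertices and facets merge. For example, the simplex of the collision channel is a generalized cube with all $w^v=\one$.

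\begin{lemma}\label{kkm}
Valid vectors $w^1,\ldots,w^d$ satisfy Definition \ref{cube} if and only if
\begin{equation}\label{gauge}
\|x\|=\max_{v:\,x_v>0}w^v\cdot x\qquad\text{for all }x\ge0,\ x\ne0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{apkkm}.
\end{proof}

In particular, a generalized cube equals $\{x\ge0:w^v\cdot x\le1,\ v\in[d]\}$ and has at most $d$ outer facets. With it we associate the following one-bit policy: when the set of nonempty queues is $U$, use a fixed action
\begin{equation}\label{policy}
a_U\in\arg\max_a\ \sum_{v\in U}w^v\cdot s(a)_U .
\end{equation}
Each term of this sum is at most one. Since $z^U$ is dominated by a convex combination of the vectors $s(a)_U$, the maximum equals $|U|$. Therefore
\begin{equation}\label{lossless}
w^v\cdot s(a_U)_U=1\quad\text{for all }v\in U.
\end{equation}

\begin{theorem}\label{main}
For the model of Section \ref{mod}, the following are equivalent.
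\begin{enumerate}
\item[(i)] The capacity region $P$ is a generalized cube.
\item[(ii)] Some deterministic one-bit policy is strongly stable for every admissible arrival law.
\item[(iii)] For some $N$, some policy with threshold $N$ is stable for every admissible arrival law.
\item[(iv)] Some one-bit policy is stable for every admissible arrival law with independent Bernoulli components, zero rates included.
\end{enumerate}
When they hold, policy \eqref{policy} has property (ii).
\end{theorem}

The implication (i)$\Rightarrow$(ii) is proved in Appendix \ref{apsuf}, and (ii) clearly implies (iii) and (iv). The two converses pass through a common combinatorial property, which we study next. Propositions \ref{flatcube} and \ref{thr} give (iii)$\Rightarrow$(i), and Propositions \ref{flatcube} and \ref{ber} give (iv)$\Rightarrow$(i).

\subsection{Flat families of service vectors}
Consider a family of points $m(U)\in P_U$, one for each nonempty $U\subseteq[d]$. One should think of $m(U)$ as the service given when $U$ is the set of backlogged queues.

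A \emph{draining sequence} in $C$ is a sequence of distinct elements $i_1,\ldots,i_n$ of $C$, with $0\le n<|C|$, such that
\[
m_{i_k}(U_k)>0\quad(1\le k\le n),\qquad\text{where }U_k=C\setminus\{i_1,\ldots,i_{k-1}\}.
\]
Its \emph{remainder} is the nonempty set $H=U_{n+1}$.

\begin{definition}
The family is \emph{flat} if, for every $C$ and every draining sequence in $C$ with remainder $H$, there is a valid $w$ such that $w\cdot m(U)=1$ whenever $H\subseteq U\subseteq C$.
\end{definition}
The case $n=0$ shows that all members of a flat family are nonzero.

\begin{proposition}\label{flatcube}
If a flat family exists, then $P$ is a generalized cube.
\end{proposition}
\begin{proof}
A \emph{pair} $(C,f)$ consists of a nonempty set $C$ and an outer normal $f$ of $P_C$. The pair $(C',f')$ \emph{extends} it if $C'\supseteq C$ and $f'|_C=f$. The extension is \emph{proper} if $C'\ne C$.

\emph{Step 1: every pair has a holder.} Take $x$ in the relative interior of the facet of $P_C$ with normal $f$, and put $r=|C|$ and $U_1=C$. Subtract from $x$ the largest multiple $t_1m(U_1)$ that leaves a nonnegative vector. Some coordinate $i_1$ with $m_{i_1}(U_1)>0$ is then zero. Repeat with $U_2=U_1\setminus\{i_1\}$, and so on. This yields a draining sequence with a one-element remainder $U_r=\{v\}$, and a decomposition
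\[
x=\sum_{k=1}^rt_k\,m(U_k),\qquad t_k\ge0.
\]
For the valid $w$ given by flatness, $w\cdot x=\sum_kt_k\ge\|x\|=1$. So $w$ is tight at a relative interior point of the facet, and $w|_C=f$. Hence
\begin{equation}\label{holder}
f\cdot m(U)=1\quad\text{whenever }v\in U\subseteq C.
\end{equation}
Fix one such construction for each pair. We call $v$ the \emph{holder} of the pair and $U_1\supset\cdots\supset U_r$ its \emph{chain}. The vectors $m(U_k)$ form a triangular system with positive diagonal, so they are a basis of $\mathbb{R}^C$.

\emph{Step 2: essential pairs.} Two pairs with the same holder need not have a common extension, so we discard some pairs. By downward induction on $|C|$, call $(C,f)$ \emph{essential} if it has no proper essential extension whose holder lies in $C$. By this definition,
\begin{quote}
$(*)$ every pair $(C,f)$ has an essential extension, possibly itself, whose holder lies in $C$.
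\end{quote}

\emph{Step 3: the essential pairs with holder $v$ have a common extension.} List them as $(C_1,f_1),(C_2,f_2),\ldots$. The list is nonempty by $(*)$ with $C=\{v\}$. Suppose that $(B,g)$ extends the first $l-1\ge1$ of them, where $B=C_1\cup\cdots\cup C_{l-1}$. Let $C_l=U_1\supset\cdots\supset U_r=\{v\}$ be the chain of $(C_l,f_l)$. Starting from $g_r=g$, choose pairs
\[
(B\cup U_k,g_k),\qquad k=r,r-1,\ldots,1,
\]
each extending the previous one.

Fix $k$. By $(*)$, the pair $(B\cup U_k,g_k)$ has an essential extension $(\widehat C,\widehat f)$ with holder $u\in B\cup U_k$. Suppose that $u\in C_j$ for some $j<l$. Since $(\widehat C,\widehat f)$ extends the essential pair $(C_j,f_j)$, the two pairs are then equal, and $u=v$. So in all cases $u\in U_k\subseteq\widehat C$. By \eqref{holder},
\[
g_1\cdot m(U_k)=g_k\cdot m(U_k)=\widehat f\cdot m(U_k)=1=f_l\cdot m(U_k).
\]
The vectors $m(U_k)$ span $\mathbb{R}^{C_l}$, so $g_1|_{C_l}=f_l$. Thus $(B\cup C_l,g_1)$ extends the first $l$ pairs, which completes the induction.

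\emph{Step 4: the cube.} Let $w^v$ be an outer normal of $P$ that extends all essential pairs with holder $v$. Given a nonzero $x\ge0$ with support $C$, choose an outer normal $f$ of $P_C$ with $f\cdot x=\|x\|$. By $(*)$, the pair $(C,f)$ has an essential extension with holder $v\in C$. Then $x_v>0$ and $w^v\cdot x=\|x\|$. This is \eqref{gauge}, and Lemma \ref{kkm} applies.
\end{proof}

\subsection{Reduction of a threshold policy to a flat family}
Fix a policy that satisfies (iii). It may leave packets in some queues and use their levels as a memory, so there is no obvious candidate for $m(U)$. We obtain one by starting with all queues at the threshold and draining those outside $U$ in a prescribed way.

In a truncated state $x$, call queue $j$ \emph{long} if $x_j=N$ and \emph{short} otherwise. The \emph{route} of a nonempty set $U$ starts at $N\one$ and proceeds from the current state $x$ as follows.
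\begin{enumerate}
\item If $\mu_j(x)>0$ for some short $j$, fix a departure vector $\sigma(x)$ that has positive probability at $x$ and removes a packet from a short queue. Subtract it from the short coordinates, and leave the long ones unchanged. This step is a \emph{move}.
\item Otherwise, if $\mu_j(x)>0$ for some $j\notin U$, take the smallest such $j$. It is long; lower $x_j$ to $N-1$. This step is a \emph{wait for $j$}.
\item Otherwise stop, and call the final state $x^U$.
\end{enumerate}
Every step lowers $\sum_jx_j$. So a route has at most $dN$ steps, and it waits for each queue at most once. By the stopping rule, $m(U):=\mu(x^U)$ belongs to $P_U$.

\begin{proposition}\label{thr}
Under (iii), the family $m(U)=\mu(x^U)$ is flat.
\end{proposition}
\begin{proof}
Fix $C$, a draining sequence $i_1,\ldots,i_n$ in $C$ with sets $U_k$ and remainder $H$, and a queue $v\in H$. Note that $n+1\le d$. We construct arrival laws with load tending to one, under which every $x^U$ with $H\subseteq U\subseteq C$ has stationary probability bounded away from zero. Lemma \ref{bal} then gives the result.

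\emph{Step 1: the arrivals.} For each of the $2^n$ sets $V$ with $H\subseteq V\subseteq C$, define the \emph{rank} of queue $j$ by
\[
\rho_V(j)=\begin{cases}
j,&j\notin V,\\
d+k,&j=i_k\in V,\\
d+n+1,&j\in H.
\end{cases}
\]
Choose $\kappa>0$ with $2^n\kappa\le1/4$ and $2^n\kappa\|\one\|<1$. Then choose an integer $\theta\ge3dN$ so large that
\begin{equation}\label{const}
c:=(\kappa/2)^d\,p^{d^2N}-\frac{d^3}{p\theta}>0.
\end{equation}
Put $T=\theta^{2(d+n+1)}$. The \emph{batch} $b^V$ brings $\theta^{2\rho_V(j)}$ packets to each queue $j$.

In each slot at most one batch arrives, and it is $b^V$ with probability $\kappa/T$ for each $V$. Independently, one extra packet arrives at $v$ with probability $\beta$. The mean is $\lambda^\beta=\lambda^0+\beta e_v$, where $\lambda^0\le2^n\kappa\one$ has load less than one. Let $\beta^*\in(0,1]$ be the first value at which $\|\lambda^\beta\|=1$. For $0\le\beta<\beta^*$ there is a stationary distribution $\pi^\beta$. We run the chain in stationarity. No estimate below depends on $\beta$.

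\emph{Step 2: an attempt to reach $x^U$.} Fix $U$ with $H\subseteq U\subseteq C$. Put $V_k=U_k$ for $k\le n$, and $V_{n+1}=U$. Divide the first $2T(n+1)$ slots into $n+1$ blocks of length $2T$. Let $\Gamma$ be the event that, for each $k$, exactly one batch arrives in block $k$, that it is $b^{V_k}$, and that it arrives in the first half of the block. Then
\[
\Prob(\Gamma)=\big[\kappa(1-2^n\kappa/T)^{2T-1}\big]^{n+1}\ge(\kappa/2)^d.
\]

On $\Gamma$ we observe the chain in $n+1$ stages. Stage $k$ begins just after the $k$th batch, when the truncated state is $N\one$. In this stage, ranks refer to $V_k$. The stage goes through the steps of the route of $V_k$. If $k\le n$, it ends with one more wait, for $i_k$, in the state $x^{U_k}$. The steps have the following meaning for the chain.
\begin{itemize}
\item A move from $x$ takes one slot. It \emph{errs} if the departure vector is not $\sigma(x)$.
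\item A wait for a queue $j$ of rank $\rho$ lasts until $Q_j=N-1$. It \emph{expires} if this has not happened after $\theta^{2\rho+1}$ slots.
\end{itemize}
The attempt is abandoned at the first error or expiry. Otherwise it \emph{succeeds}.

We claim that, while a stage is running, $X(t)$ is the state prescribed by the route. We argue by induction on time. During a wait no short queue can lose a packet. Moreover, during a wait for $j$, every other queue that can lose a packet has larger rank than $j$. For a wait on the route this follows from the choice of the smallest index. For the last wait it holds because $m(U_k)$ is supported in $U_k$. A stage has at most $dN$ moves and $d$ waits. So, before its own wait (if it has one), a queue of rank $\rho$ loses at most
\begin{equation}\label{fuel}
dN+d\,\theta^{2\rho-1}\le\theta^{2\rho}-N
\end{equation}
packets. It received $\theta^{2\rho}$ packets from the batch, and therefore stays long. The extra packets at $v$ do not affect the truncated state, since $v$ is long throughout the stage. Finally, \eqref{fuel} with $\rho=d+n+1$ shows that a stage lasts less than $T$ slots. It thus ends within its block, before the next batch. This proves the claim.

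In particular, a successful attempt has $X(t)=x^U$ for some $t<2T(n+1)$.

\emph{Step 3: waits rarely expire.} Consider the wait for a queue $j$ of rank $\rho$ in stage $k$. Let $L$ be its length and $Z$ the number of departures from $j$ during it. Set $L=Z=0$ if $\Gamma$ fails or the wait is not reached. In every slot of the wait, given all the arrivals and the past, $j$ loses a packet with probability at least $p$. For the last wait of a stage this uses $m_{i_k}(U_k)>0$. Hence
\begin{equation}\label{lower}
\E Z\ge p\,\E L\ge p\,\theta^{2\rho+1}\,\Prob(\text{this wait expires}).
\end{equation}

We show that $\E Z\le d\,\theta^{2\rho}$. There are two cases, and in both $j\ne v$.

Suppose that $j\notin C$, or that $k\le n$ and $j=i_k$. Then no batch brings more than $\theta^{2\rho}$ packets to $j$. By the first part of Lemma \ref{bal}, the expected number of departures from $j$ in all the blocks is
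\[
2T(n+1)\lambda^\beta_j\le2(n+1)2^n\kappa\,\theta^{2\rho}\le d\,\theta^{2\rho}.
\]

Otherwise $j\in C\setminus V_k$, so that $\rho=j$ and $j=i_l$ for some $l<k$. This queue had $N-1$ packets at the end of stage $l$. It belongs to none of $V_{l+1},\ldots,V_k$, so it has received at most $d\,\theta^{2\rho}$ packets since then. The wait stops at level $N-1$, and hence $Z\le d\,\theta^{2\rho}$.

By \eqref{lower}, each wait expires with probability at most $d/(p\theta)$. There are at most $d^2$ waits in all.

\emph{Step 4: conclusion.} An attempt has at most $d^2N$ moves. Given all the arrivals and the past, each is correct with probability at least $p$. So the probability that $\Gamma$ occurs and the attempt is not abandoned through an error is at least $(\kappa/2)^dp^{d^2N}$. By Step 3 and \eqref{const}, the attempt succeeds with probability at least $c$. Stationarity now gives
\[
\pi^\beta(x^U)\ge\frac{c}{2T(n+1)}\qquad\text{for all }\beta<\beta^*,\ H\subseteq U\subseteq C.
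\]
The second part of Lemma \ref{bal} provides the required $w$.
\end{proof}

All rates in this proof are positive. Thus Theorem \ref{main} remains true if (iii) is required only for such laws.

\section{The case where $N=1$}\label{bit}
For a one-bit policy, Bernoulli arrivals at well separated rates can replace the batches.

\begin{proposition}\label{ber}
Under (iv), the family $m(U)=\mu(\one_U)$ is flat.
\end{proposition}
\begin{proof}
Fix $C$ and a draining sequence $i_1,\ldots,i_n$ in $C$, with remainder $H$. Take independent Bernoulli arrivals with rates
\[
\lambda_j=0\ \ (j\notin C),\qquad\lambda_{i_k}=\delta^{2^{n-k}}\ \ (k\le n),\qquad\lambda_j=\beta\ \ (j\in H).
\]
Then $\prod_{k<l\le n}\lambda_{i_l}=\lambda_{i_k}/\delta$. Put $\beta_0=1/(2\|\one_H\|)\le1/2$ and $c_0=(\beta_0/2)^d$. Fix $0<\delta\le pc_0/(4d)$ so small that the load at $\beta=\beta_0$ is less than one. Let $\beta^*\le1$ be the first value of $\beta$ at which the load is one.

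For $\beta_0\le\beta<\beta^*$, run the chain from a stationary distribution $\pi^\beta$ carried by the states accessible from $0$. The queues outside $C$ are then always empty.

Let $E_k$ be the event that, at time $0$, the queues $i_1,\ldots,i_{k-1}$ are empty and $i_k$ is not. Independently of $E_k$, with probability at least $c_0\lambda_{i_k}/\delta$, slot $0$ brings a packet to every queue of $U_{k+1}$ and none to $i_1,\ldots,i_{k-1}$. If both events occur, then either $i_k$ loses a packet in slot $0$, or $X(1)=\one_{U_k}$. In the second case it loses a packet in slot $1$ with probability at least $p$. The expected number of its departures in two slots is $2\lambda_{i_k}$, so
\[
2\lambda_{i_k}\ge\Prob(E_k)\,pc_0\lambda_{i_k}/\delta,\qquad\text{and hence}\qquad\Prob(E_k)\le\frac1{2d}.
\]

Thus all queues outside $H$ are empty at time $0$ with probability at least $1/2$. Let $H\subseteq U\subseteq C$. If, in addition, the arrivals of slot $0$ occur exactly at the queues of $U$, then $X(1)=\one_U$. Therefore
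\[
\pi^\beta(\one_U)\ge\frac{c_0}2\prod_{k\le n}\lambda_{i_k}.
\]
This bound does not depend on $\beta$, and Lemma \ref{bal} applies.
\end{proof}

\section{Application: Queue-aware multiple access networks}\label{app}
We say that a system \emph{admits an optimal threshold policy} if the equivalent conditions of Theorem \ref{main} hold.

For two queues this happens exactly when $P$ has at most two outer edges. Indeed, one can then take for $w^v$ the normal of the edge that meets the $v$th axis. The collision channel of \cite{dim} qualifies for any number of users, since its region is a simplex. With other forms of interference the condition is much more restrictive.

\subsection{Conflict graphs}
Let the queues be the vertices of a graph $G$. An action serves, without errors, an independent set of $G$.

\begin{corollary}\label{graph}
The graph $G$ admits an optimal threshold policy if and only if it is perfect and there are cliques $K_v\ni v$, one for each vertex, such that every nonempty clique $K$ is contained in $K_v$ for some $v\in K$.
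\end{corollary}
\begin{proof}
For a perfect graph, $P$ is described by nonnegativity and the clique inequalities $\one_K\cdot x\le1$ \cite{chv}. So a nonzero $x\ge0$ has $\|x\|=\one_K\cdot x$ for some clique $K$ within its support. If the cliques $K_v$ exist, then \eqref{gauge} holds with $w^v=\one_{K_v}$.

Conversely, let $P$ be a generalized cube and put $K_v=\{u:w^v_u=1\}$. Applying \eqref{gauge} to $e_v$ gives $v\in K_v$. By validity, all entries of $w^v$ are at most one. Also by validity, $w^v_{u'}=0$ whenever $u'$ is distinct from and nonadjacent to some $u\in K_v$. Thus $K_v$ is a clique. A clique $K$ has $\|\one_K\|=|K|$, so \eqref{gauge} gives $v\in K$ with $K\subseteq K_v$.

If $K$ is moreover a maximal clique of the subgraph induced by $U$, then this $w^v$ vanishes on $U\setminus K$. By \eqref{lossless}, the independent set $a_U\cap U$ meets $K$. Deleting that set therefore lowers the clique number of the subgraph. By induction, every induced subgraph can be coloured with as many colours as its clique number, so $G$ is perfect.
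\end{proof}

The last paragraph shows that $G$ is even strongly perfect in the sense of \cite{bd}: every induced subgraph has an independent set meeting all its maximal cliques. Chordal graphs satisfy the condition, with $K_v$ formed by $v$ and its later neighbours in a perfect elimination ordering. This covers the networks of \cite{mgk} and agrees with \cite{ln}.

\begin{corollary}\label{switch}
\begin{enumerate}
\item A triangle-free graph admits an optimal threshold policy if and only if it is bipartite and each component has at most one cycle.
\item An $M_1\times M_2$ input-queued switch admits an optimal threshold policy if and only if $\min(M_1,M_2)=1$ or $M_1=M_2=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
A triangle-free graph is perfect exactly when it is bipartite. The clique condition says that every edge is $K_v$ for one of its ends $v$. This forces each component to have no more edges than vertices, and so at most one cycle. Conversely, orient the cycle cyclically and all other edges towards it, or towards a root if there is no cycle. Let $K_v$ be the edge leaving $v$, and let $K_v=\{v\}$ at a root.

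In a switch, two queues conflict if they share an input or an output. The conflict graph is a clique when $\min(M_1,M_2)=1$, and a cycle of length four when $M_1=M_2=2$. Every other switch contains a $2\times3$ or a $3\times2$ switch. That switch has three disjoint maximal cliques and no independent set of size three, so it is not strongly perfect.
\end{proof}

\subsection{Multi-packet reception}
Suppose now that an action is a set of transmitting users. If $k$ users transmit, each succeeds with probability $q_k$, where $q_1\ge q_2\ge\cdots\ge q_d$ and $q_1>0$.

\begin{corollary}\label{mpr}
For $d\ge3$, this channel admits an optimal threshold policy if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $kq_k\le q_1$ for all $k<d$;
\item[(b)] for some $\gamma\in[0,1)$, $q_k=q_1/(1+\gamma(k-1))$ for all $k\le d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Rescale $P$ so that $q_1=1$. In case (b), Definition \ref{cube} holds with
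\begin{equation}\label{harm}
w^v=\gamma\one+(1-\gamma)e_v
\end{equation}
and $z^U=q_{|U|}\one_U$. In case (a), $P$ is a simplex if $dq_d\le1$. Otherwise $q_d=1/(d-1+\gamma)$ with $\gamma\in[0,1)$, because $q_d\le q_{d-1}\le1/(d-1)$. Take $w^v=\one-(1-\gamma)e_{v+1}$, with indices modulo $d$, and $z^{[d]}=q_d\one$. For $U\ne[d]$ take $z^U=e_u$, where $u\in U$ and $u-1\notin U$.

Conversely, let $P$ be a generalized cube. It has at most $d$ outer normals, and they form a set invariant under permutations of the coordinates. A nonconstant vector has at least $d$ distinct permutations, and exactly $d$ only if all its entries but one are equal. So there is either a single constant normal, or a single orbit of this type. The largest entry is one, since $\|e_v\|=1$.

If the repeated entry is one, then on any set of $k<d$ users some normal is identically one. This gives (a).

Otherwise the normals are given by \eqref{harm} with $\gamma\in[0,1)$. Put $c_k=k/(1+\gamma(k-1))$, which is strictly increasing in $k$. Validity gives $kq_k\le c_k$. For $|U|=k$, the point $(c_k/k)\one_U$ lies in $P$, and its coordinates add up to $c_k$. An action that uses $j\ge1$ users of $U$ serves $U$ at total rate at most $jq_j\le c_j$. Hence $kq_k=c_k$, which is (b).
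\end{proof}

\section{Numerical examples}\label{num}
\paragraph{Even rings.}
On a ring of even length take $K_v=\{v,v+1\}$. If all queues are nonempty, policy \eqref{policy} serves every second one. Otherwise, in each run of nonempty queues, it serves the last queue and every second queue before it. This is a schedule of maximum size. For the ring of length four it is a maximum size matching for the $2\times2$ switch, and it is strongly stable for every admissible law. The instability found for that switch in \cite{kzm} therefore depends on how ties are broken. In contrast, joining two opposite vertices of a ring of length six creates a second cycle, and no optimal threshold policy remains.

\paragraph{Three or more users.}
The channel $(q_1,q_2,q_3)=(1,2/3,1/2)$ satisfies (b) with $\gamma=1/2$. With any other value of $q_3\le2/3$ it admits no optimal threshold policy. Next let $q_k=q_1(1+\vartheta)^{1-k}$ with $\vartheta>0$, as for Rayleigh fading with decoding threshold $\vartheta$. For $d\ge3$, case (b) would require $(1+\vartheta)^2=1+2\vartheta$, which is impossible. Case (a) holds exactly when $\vartheta\ge1$. So an optimal threshold policy exists only when simultaneous transmissions bring no gain over time sharing.

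\section{Conclusion}
We have determined when a memoryless scheduler with thresholded queue information can support the whole capacity region under bounded i.i.d.\ arrivals. The region must be a generalized cube, and one bit per queue is then enough.

For $N\ge2$, our proof of necessity uses dependent batches whose sizes grow with $N$. We have not decided whether larger thresholds can help when only independent Bernoulli arrivals must be supported. Schedulers with internal memory and multi-hop networks are also outside the scope of Theorem \ref{main}.

\appendix
\section{Proofs for generalized cubes}
\subsection{Proof of Lemma \ref{kkm}}\label{apkkm}
Validity gives $w^v\cdot x\le\|x\|$ for all $x\ge0$.

Assume \eqref{vertex}. We prove \eqref{gauge} by induction on the size of the support $U$ of $x$. Since $z^U\ne0$, there is a largest $t\ge0$ such that $y=x-tz^U\ge0$, and $y$ has smaller support than $x$. If $y\ne0$, choose $v$ with $y_v>0$ and $w^v\cdot y=\|y\|$. If $y=0$, choose any $v\in U$. In both cases $x_v>0$ and $w^v\cdot x=t+\|y\|\ge\|x\|$.

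Now assume \eqref{gauge}. Let $\Delta$ be the simplex of probability vectors on $U$. The KKM lemma \cite{kkm} states that closed sets $F_v\subseteq\Delta$, $v\in U$, have a common point provided that every $x\in\Delta$ lies in some $F_v$ with $x_v>0$. By \eqref{gauge}, it applies to $F_v=\{x\in\Delta:w^v\cdot x=\|x\|\}$. For a common point $x$, the vector $z^U=x/\|x\|$ satisfies \eqref{vertex}.\qed

\subsection{Proof of (i)$\Rightarrow$(ii) in Theorem \ref{main}}\label{apsuf}
Use policy \eqref{policy} and fix an admissible law. Put $\varepsilon=1-\|\lambda\|$ and $\tau(q)=1+\lfloor\|q\|/\varepsilon\rfloor$. We first show that
\begin{equation}\label{contract}
\E_q\|Q(\tau(q))\|^2=o(\|q\|^2)\qquad\text{as }\|q\|\to\infty.
\end{equation}

Take initial states $q^n$ with $r_n=\|q^n\|\to\infty$, and realize the chains on one probability space. The martingale part of $Q$ has bounded increments. By Doob's inequality, its maximum modulus up to time $\tau(q^n)$ is $o(r_n)$ in probability. After passing to a subsequence, this holds almost surely.

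The linearly interpolated paths $t\mapsto Q(r_nt)/r_n$ are uniformly Lipschitz. Let $y$ be any of their uniform limit points on $[0,1/\varepsilon]$, so that $\|y(0)\|=1$. By \eqref{lossless}, on every interval where $y_v>0$ the function $w^v\cdot y$ is linear with slope $w^v\cdot\lambda-1\le-\varepsilon$.

Let $t\in(0,1/\varepsilon)$ be a point where $y(t)\ne0$ and $\|y\|$ is differentiable. By \eqref{gauge} there is $v$ with $y_v(t)>0$ and $w^v\cdot y(t)=\|y(t)\|$. The nonnegative function $\|y\|-w^v\cdot y$ vanishes at $t$, so its derivative there is zero. Thus $\|y\|$ has derivative at most $-\varepsilon$ almost everywhere on the set where it is positive, and $y(1/\varepsilon)=0$. Bounded convergence gives \eqref{contract}.

By \eqref{contract} and the boundedness of the jumps, there is a constant $b$ such that, for every initial state $q$,
\[
\E_q\|Q(\tau(q))\|^2\le\tfrac12\|q\|^2+b,\qquad\sum_{t<\tau(q)}\|Q(t)\|\le b(1+\|q\|^2).
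\]
Set $t_0=0$ and $t_{k+1}=t_k+\tau(Q(t_k))$. The first inequality gives $\sup_k\E\|Q(t_k)\|^2<\infty$. Since $t_k\ge k$, the second then gives $\sum_{t<k}\E\|Q(t)\|=O(k)$. This is strong stability.\qed

\end{document}
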